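# Minimax rates for smooth functionals and data depth of noisy random functions, and the limits of pre-smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ independent random curves from a $\beta$-Hölder ball are each observed at $m\ge(\ln n)^{2\beta+1}$ random points, with errors of bounded variance and a known design density bounded away from zero and infinity. We find the exact order of the minimax risk for estimating $\mathrm Ef(X)$, in the worst case over all functionals $f$ on $L^2[0,1]$ of a given smoothness $s>0$. The rate $n^{-1/2}$ is attainable if and only if $m\gtrsim n^{\kappa}$, where $\kappa=\max\{(2\beta+1)/(2\beta s),1/(8\beta)\}$. One preprocessing of the data, which returns curves with signed weights, attains the minimax rate for all $f$ at once. Without negative weights this is impossible for $s>1$. For $s\ge2$, the best rate of any smoothing or imputation method that does not depend on $f$ is $n^{-1/2}+m^{-\beta/(\beta+1)}$ up to logarithmic factors, even if the method pools all curves. Finally, if $m$ is at least a power of $n$, the Gaussian $h$-mode depth with fixed bandwidth has the uniform minimax rate $n^{-1/2}+(nm)^{-\beta/(2\beta+1)}$, which is the rate of the mean function.

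**Keywords:** Data depth; Functional data; Measurement error; Minimax rate; Phase transition; Smoothing

## 1. Introduction

Methods of functional data analysis are formulated for curves, while the data consist of finitely many noisy values of each curve. One can reconstruct the curves once and run any analysis on the result, or one can design a new estimator for each quantity of interest. Nagy and Ferraty [11] chose the first route because of its versatility. They proved that averages of bounded continuous functionals over kernel-smoothed curves converge to the correct limits. From this they deduced the consistency of several functional depths, and for the integrated depth they also bounded the rate of convergence. Their work raises two questions. How accurately can such averages be estimated by any method? And what is lost by reconstructing the curves first?

The transition from sparse to dense sampling is well understood for particular targets. These include the mean and covariance functions [3,19], principal components [2,6] and functional linear regression [17]. Zhang and Chen [18] and Hall et al. [6] give conditions under which pre-smoothing is harmless for first and second order analysis. Wynne and Nagy [16] identified the $h$-mode depth with a kernel mean embedding and bounded the error of its sample version for discretized curves. To our knowledge, neither question has been answered for general nonlinear functionals.

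We answer both for the class of all functionals of smoothness $s$, when the curves are $\beta$-Hölder, the design density is known and bounded above and below, and $m\ge(\ln n)^{2\beta+1}$. The minimax rate is

$$
n^{-1/2}+m^{-s\beta/(2\beta+1)}+\max_{2\le k<s}\,(nm^k)^{-k\beta/\{(2\beta+1)k-1\}}, \tag{1}
$$

where $k$ runs over integers. A single reconstruction attains (1) if its curves may carry negative weights. If the weights must be non-negative, the exponent of the rate stops improving at $s=2$. For twice differentiable curves and sufficiently smooth functionals, root-$n$ accuracy requires $n^{1/16}$ points per curve in the first case and about $n^{3/4}$ in the second.

The closest earlier theory concerns smooth functionals of a single signal or parameter. It is due to Ibragimov et al. [7], Nemirovski [12], and Koltchinskii and Li [9]. We take the Taylor expansion with sample splitting from [9], and the use of bump functionals on a packing of a cube from [12]. Truncated multiscale expansions of polynomial functionals appear in [8,14]. Our problem differs in two respects. Averaging over curves reduces variance but not bias, so each curve has to be used at resolutions where it cannot itself be estimated. Also, a lower bound must exclude any gain from deconvolution across curves. Asking one estimator to serve many functionals is in the spirit of the plug-in property of Bickel and Ritov [1]. The obstruction for non-negative weights is related to the saturation of positive approximation operators [10] and to lower bounds on the bias–variance trade-off [5].

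Section 2 introduces the model. The signed reconstruction and the rate (1) are given in Section 3. Section 4 treats reconstructions with non-negative weights, and Section 5 the $h$-mode depth. Extensions and limitations are discussed in Section 6. All theorems are proved in the Appendix.

## 2. Reconstructions of noisy functional data

Write $L^2=L^2[0,1]$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Let $X_1,\dots,X_n$ be independent random functions with distribution $P$ and empirical measure $P_n$. We write $Pf=\int f\,\mathrm dP$, and $\delta_x$ for the Dirac measure at $x$. The data are the pairs $(T_{i,j},X^*_{i,j})$, where

$$
X^*_{i,j}=X_i(T_{i,j})+\varepsilon_{i,j},\qquad i\le n,\quad j\le m .
$$

Fix $\beta,L,\sigma>0$. Let $H(L)$ be the set of functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, the last one being Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. We use the following assumptions.

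**(A1)** $P$ is concentrated on $H(L)$.

**(A2)** The pairs $(T_{i,j},\varepsilon_{i,j})$ are independent copies of $(T,\varepsilon)$, independent of the curves, with $\mathrm E(\varepsilon\mid T)=0$ and $\mathrm E(\varepsilon^2\mid T)\le\sigma^2$.

**(A3)** $T$ has a known density $p$ on $[0,1]$, with $0<c_T\le p\le C_T$.

**(A4)** $m\ge(\ln n)^{2\beta+1}$.

The symbol $\sup_P$ denotes the supremum over all distributions of curves and errors allowed by (A1) and (A2). All our lower bounds hold already for known $N(0,\sigma^2)$ errors.

For $s>0$ put $r=\lceil s\rceil-1$. Let $\mathcal F_s$ be the class of $r$ times Fréchet differentiable functionals $f\colon L^2\to\mathbb R$ such that, in the operator norms of multilinear forms,

$$
\max_{0\le k\le r}\|f^{(k)}(x)\|\le1,\qquad \|f^{(r)}(x)-f^{(r)}(y)\|\le\|x-y\|^{s-r}\qquad(x,y\in L^2).
$$

**Definition.** A *signed reconstruction* is a finite signed measure $\widehat P$ on $L^2$ computed from the data, possibly with additional randomization. It is *proper* if it is a probability measure.

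A reconstruction does not depend on the functional to which it is later applied. The empirical measure of individually smoothed curves is proper. So are those obtained from principal component scores, posterior sampling or multiple imputation.

We compare three risks:

$$
R_s=\sup_{f\in\mathcal F_s}\inf_{\widehat\theta}\sup_P\mathrm E|\widehat\theta-Pf|,\qquad
R_s^{\pm}=\inf_{\widehat P\text{ signed}}\ \sup_{f\in\mathcal F_s}\sup_P\mathrm E|\widehat Pf-Pf|,
$$

and $R_s^+$, defined as $R_s^\pm$ with the infimum restricted to proper reconstructions. In $R_s$ the estimator is designed for the given $f$. Clearly $R_s\le R_s^\pm\le R_s^+$.

Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $\beta,L,\sigma,c_T,C_T$ and $s$. Rates are asserted for all sufficiently large $n$. We put

$$
\psi=m^{-\beta/(2\beta+1)},\qquad d_k=(nm^k)^{1/\{(2\beta+1)k-1\}},\qquad \rho_k=d_k^{-k\beta}\quad(k\ge1).
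$$

Here $\psi$ is the optimal rate for recovering one curve, and $\rho_1=(nm)^{-1/2}$. A maximum over an empty set is zero.

## 3. Rates of convergence

### 3.1. A signed reconstruction

Let $\Pi_j$ be the orthogonal projection onto piecewise polynomials of degree at most $\lceil\beta\rceil-1$ on the $2^j$ dyadic subintervals of $[0,1]$. Then

$$
\operatorname{rank}\Pi_j\lesssim2^j,\qquad \|x-\Pi_jx\|\lesssim2^{-\beta j}\quad(x\in H(L)). \tag{2}
$$

Consider one curve $X$ and a group $G$ of its observations. With an orthonormal basis $(e_\nu)$ of the range of $\Pi_j$, put

$$
\widehat X_j=\sum_\nu e_\nu\,\frac1{|G|}\sum_{(T,X^*)\in G}\frac{X^*e_\nu(T)}{p(T)} .
$$

For $v\in L^2$, the variable $\langle v,\widehat X_j\rangle$ is the average of $X^*(\Pi_jv)(T)/p(T)$ over $G$. Hence

$$
\mathrm E(\widehat X_j\mid X)=\Pi_jX,\qquad \operatorname{var}(\langle v,\widehat X_j\rangle\mid X)\le\frac{L^2+\sigma^2}{c_T|G|}\,\|v\|^2 . \tag{3}
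$$

Form $3r+3$ disjoint groups of size $\lfloor m/(3r+3)\rfloor$, and let $\widehat X_j^{(l)}$ be the estimator from group $l$. Let $j_0$ be the largest integer with $2^{j_0}\le m^{1/(2\beta+1)}$.

The last $2r+3$ groups give a pilot estimator $\widetilde X$. Among their estimators $\widehat X^{(l)}_{j_0}$, choose one that is the centre of the smallest ball containing $r+2$ of them. This median device of Nemirovsky and Yudin [13] avoids higher moment conditions on the errors.

The first $r$ groups give the corrections

$$
U^{(l)}_{j_0}=\widehat X^{(l)}_{j_0}-\widetilde X,\qquad U_j^{(l)}=\widehat X_j^{(l)}-\widehat X^{(l)}_{j-1}\quad(j>j_0).
$$

For $\mathbf j=(j_1,\dots,j_k)$ with all $j_l\ge j_0$, write $|\mathbf j|=\sum_lj_l$ and define

$$
B_{\mathbf j}=2^{-\beta|\mathbf j|},\qquad V_{\mathbf j}=\left(\frac{2^{|\mathbf j|-\max_lj_l}}{nm^k}\right)^{1/2},\qquad I_k=\{\mathbf j:V_{\mathbf j}\le B_{\mathbf j}\}. \tag{4}
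$$

These sets are finite. The quantity $B_{\mathbf j}$ will bound the bias from omitting a term, and $V_{\mathbf j}$ the stochastic error from keeping it, after averaging over the curves. We estimate $f(X)$ by

$$
\widehat f=f(\widetilde X)+\sum_{k=1}^r\frac1{k!}\sum_{\mathbf j\in I_k}f^{(k)}(\widetilde X)\big[U^{(1)}_{j_1},\dots,U^{(k)}_{j_k}\big]. \tag{5}
$$

Replacing the derivatives by difference quotients gives a finitely supported signed measure of total mass one,

$$
\mu=\delta_{\widetilde X}+\sum_{k=1}^r\frac1{k!\,\tau^k}\sum_{\mathbf j\in I_k}\ \sum_{S\subset\{1,\dots,k\}}(-1)^{k-|S|}\,\delta_{\widetilde X+\tau\sum_{l\in S}U^{(l)}_{j_l}} .
$$

The step $\tau>0$ is chosen from the data so that $|\mu f-\widehat f|\le\psi^s$ for all $f\in\mathcal F_s$; see Appendix A.1. Let $\widehat P_n$ be the average of the measures $\mu$ over the $n$ curves.

**Theorem 1.** *Assume (A1)–(A3) and $m\ge3r+3$. Then, uniformly over $f\in\mathcal F_s$,*

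$$
\mathrm E\big(|\widehat P_nf-P_nf|\ \big|\ X_1,\dots,X_n\big)\lesssim\psi^s+\max_{1\le k<s}\rho_k .
$$

### 3.2. The minimax rate

The main result states that this reconstruction cannot be improved in the worst case, even by an estimator designed for the functional at hand.

**Theorem 2.** *Under (A1)–(A4), for all $\beta>0$ and $s>0$,*

$$
R_s\asymp R_s^\pm\asymp n^{-1/2}+\psi^s+\max_{2\le k<s}\rho_k .
$$

We have $\psi^s\lesssim n^{-1/2}$ if and only if $m\gtrsim n^{(2\beta+1)/(2\beta s)}$. Likewise, $\rho_k\lesssim n^{-1/2}$ if and only if $m\gtrsim n^{(k-1)/(2\beta k^2)}$. The last exponent is largest at $k=2$, where it equals $1/(8\beta)$. For $s\le2$ the first exponent exceeds $1/(8\beta)$. Theorems 1 and 2 therefore give the following.

**Corollary 1.** *Assume (A1)–(A4) and put $\kappa=\max\{(2\beta+1)/(2\beta s),1/(8\beta)\}$. Then $R_s\lesssim n^{-1/2}$ if and only if $m\gtrsim n^\kappa$. If $m/n^\kappa\to\infty$, then $\sqrt n(\widehat P_nf-Pf)$ converges in distribution to $N(0,\operatorname{var}f(X_1))$ for every $f\in\mathcal F_s$, as it does for completely observed curves.*

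No term $\rho_k$ is redundant. For $m=n^\alpha$ we have $\rho_k=n^{-e(k)}$, where

$$
e(k)=\frac{k\beta(1+k\alpha)}{(2\beta+1)k-1}.
$$

The derivative $e'(k)$ has the sign of $\alpha k\{(2\beta+1)k-2\}-1$. A given $k\ge2$ is thus the unique minimizer of $e$ on $[2,\infty)$ when $\alpha=\alpha_k=1/[k\{(2\beta+1)k-2\}]$. Moreover, $\alpha_k\le(k-1)/(2\beta k^2)$. For $\alpha$ slightly below $\alpha_k$ and $s$ large, $\rho_k$ is therefore the only leading term. The number of phase transitions grows without bound with $s$.

## 4. The limits of pre-smoothing

We now require the reconstruction to be a probability measure.

**Theorem 3.** *Assume (A1)–(A4).*

*(i) If $s\le1$, then $R_s^+\asymp R_s$.*

*(ii) If $s>1$ and $q=\min(s,2)$, then for some constant $C$*

$$
n^{-1/2}+\frac{m^{-q\beta/(2\beta+q)}}{(\ln n)^C}\ \lesssim\ R_s^+\ \lesssim\ n^{-1/2}+m^{-q\beta/(2\beta+q)} .
$$

*Both upper bounds are attained by smoothing each curve separately.*

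Pre-smoothing is thus minimax optimal for Lipschitz functionals. For smoother functionals, undersmoothing each curve is optimal among proper reconstructions up to a logarithmic factor, so pooling the curves gains little. However, for every $s>1$ and $m=n^\alpha$ with $0<\alpha<(2\beta+q)/(2q\beta)$, the ratio $R_s^+/R_s^\pm$ grows at least as a power of $n$. This follows from Theorems 2 and 3 and the inequality $\rho_k\le\psi^k$.

The obstruction is the following. To have a small bias for linear functionals, the reconstructed curves must retain high-frequency noise. A squared distance detects this noise, and its contributions cannot cancel when all weights are non-negative.

## 5. Uniform rates for the $h$-mode depth

The unfavourable functionals in Theorem 3 depend on the reconstruction. For curve-by-curve smoothing, the same loss occurs for a standard statistic. Consider the $h$-mode depth [4] with the Gaussian kernel,

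$$
hD(x;P)=\int\exp(-\|x-y\|^2/2)\,\mathrm dP(y).
$$

Any other fixed bandwidth reduces to this one by rescaling the data. The function $hD(\cdot;P)$ determines $P$; see [16]. For an estimator $\widehat D$ that is continuous in $x$, put

$$
\mathcal R(\widehat D)=\sup_P\mathrm E\sup_{x\in L^2}|\widehat D(x)-hD(x;P)| .
$$

**Theorem 4.** *Assume (A1)–(A3) and $m\ge n^{\epsilon}$ for a fixed $\epsilon>0$, on which the constants may depend.*

*(i) We have $\inf_{\widehat D}\mathcal R(\widehat D)\asymp n^{-1/2}+(nm)^{-\beta/(2\beta+1)}$. The rate is attained by the depth of a signed reconstruction.*

*(ii) Let $\widetilde P_n$ range over the empirical measures of curves $\widetilde X_1,\dots,\widetilde X_n$, where $\widetilde X_i$ is any measurable function of the observations of $X_i$. Then $\inf_{\widetilde P_n}\mathcal R\{hD(\cdot;\widetilde P_n)\}\asymp n^{-1/2}+m^{-\beta/(\beta+1)}$.*

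The rate in (i) is the one found by Cai and Yuan [3] for the mean function. In this metric, the whole distribution is no harder to estimate than its mean. Table 1 collects the resulting thresholds.

**Table 1.** Exponent $\alpha$ such that root-$n$ estimation is possible exactly when $m\gtrsim n^\alpha$. In the second row, necessity holds up to a power of $\ln n$.

| Target | Method | $\alpha$ | $\beta=1$ | $\beta=2$ |
|---|---|---|---|---|
| $\mathcal F_1$ | any | $(2\beta+1)/(2\beta)$ | 3/2 | 5/4 |
| $\mathcal F_s$, $s\ge2$ | proper reconstruction | $(\beta+1)/(2\beta)$ | 1 | 3/4 |
| $hD$, uniformly | curve-by-curve smoothing | $(\beta+1)/(2\beta)$ | 1 | 3/4 |
| $hD$, uniformly | any | $1/(2\beta)$ | 1/2 | 1/4 |
| $\mathcal F_s$, $s\ge8\beta+4$ | any | $1/(8\beta)$ | 1/8 | 1/16 |

## 6. Extensions and limitations

The proof of Theorem 1 uses only (2), (3) and the conditional independence of the groups. These properties also hold for a $J$-tuple of curves in $(L^2)^J$, with $\Pi_j$ acting componentwise. Applying the construction to $\lfloor n/J\rfloor$ disjoint tuples, with $J$ fixed, gives the rate (1) for $\mathrm Ef(X_1,\dots,X_J)$ whenever $f$ has smoothness $s$ on $(L^2)^J$.

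Theorems 2 and 3 describe the worst case over $\mathcal F_s$, and a particular functional may be easier to estimate. Our estimators use $\beta$, $s$ and the design density. We do not address adaptation, unknown designs, values of $m$ below (A4), or the exact logarithmic factor in Theorem 3.

## Appendix. Proofs of the theoretical results

### A.1. Proof of Theorem 1

All expectations are conditional on the curves. We omit the index $i$ when treating one curve. By the choice of $j_0$,

$$
2^{-2\beta j}\lesssim\psi^2\lesssim2^{j'}/m\qquad\text{for all }j,j'\ge j_0 . \tag{A.1}
$$

*The pilot.* By (2) and (3), each of the $2r+3$ candidates has mean squared error $O(\psi^2)$. Suppose that $r+2$ of them lie within distance $t$ of $X$. Then the selected ball has radius at most $2t$ and contains one of these candidates, so $\|\widetilde X-X\|\le3t$. Otherwise at least $r+2$ candidates have error greater than $t$. By independence and Markov's inequality,

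$$
\mathsf P(\|\widetilde X-X\|>3t)\lesssim(\psi/t)^{2r+4}.
$$

Thus $\Lambda=1+\|\widetilde X-X\|/\psi$ satisfies $\mathrm E\Lambda^{2r+2}\lesssim1$.

*Decomposition of the error.* Let $\mathrm E_0$ denote expectation given the pilots, and put $u_j=\mathrm E_0U_j^{(l)}$. Then $u_{j_0}=\Pi_{j_0}X-\widetilde X$ and $u_j=(\Pi_j-\Pi_{j-1})X$ for $j>j_0$. By (2), (3) and (A.1),

$$
\|u_j\|\lesssim\Lambda2^{-\beta j},\qquad \mathrm E_0\langle v,U_j^{(l)}-u_j\rangle^2\lesssim\frac{\|v\|^2}m,\qquad \mathrm E_0\|U_j^{(l)}\|^2\lesssim\frac{\Lambda^22^j}m . \tag{A.2}
$$

The series $\sum_{j\ge j_0}u_j$ converges absolutely to $X-\widetilde X$. Put $A_k=f^{(k)}(\widetilde X)$ and

$$
Z_{\mathbf j}=A_k[U^{(1)}_{j_1},\dots,U^{(k)}_{j_k}]-A_k[u_{j_1},\dots,u_{j_k}].
$$

The groups are independent, so $\mathrm E_0Z_{\mathbf j}=0$. Taylor's formula gives

$$
\widehat f-f(X)=\sum_{k=1}^r\frac1{k!}\Big\{\sum_{\mathbf j\in I_k}Z_{\mathbf j}-\sum_{\mathbf j\notin I_k}A_k[u_{j_1},\dots,u_{j_k}]\Big\}+O(\|\widetilde X-X\|^s). \tag{A.3}
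$$

The remainder has expected absolute value $O(\psi^s)$, and each omitted term has expected absolute value $O(B_{\mathbf j})$.

*The stochastic terms.* Since $A_k$ is symmetric, we may relabel the groups so that $j_1\ge\dots\ge j_k$. Write

$$
Z_{\mathbf j}=\sum_{l=1}^kA_k\big[u_{j_1},\dots,u_{j_{l-1}},\,U^{(l)}_{j_l}-u_{j_l},\,U^{(l+1)}_{j_{l+1}},\dots,U^{(k)}_{j_k}\big].
$$

Given the other groups, the $l$th summand is a linear functional of $U_{j_l}^{(l)}-u_{j_l}$. Its norm is at most the product of the norms of the other arguments. By (A.2), the $\mathrm E_0$-second moment of this summand is at most a constant times

$$
\frac{\Lambda^{2k-2}}m\prod_{l'<l}2^{-2\beta j_{l'}}\prod_{l'>l}\frac{2^{j_{l'}}}m\ \lesssim\ \frac{\Lambda^{2k-2}}m\prod_{l'=2}^k\frac{2^{j_{l'}}}m .
$$

The last step uses (A.1) with $j=j_{l'}$ and $j'=j_{l'+1}$. Hence $\mathrm EZ_{\mathbf j}^2\lesssim nV_{\mathbf j}^2$. By independence, the average of $Z_{\mathbf j}$ over the curves has expected absolute value $O(V_{\mathbf j})$. After averaging, the terms of order $k$ in (A.3) therefore contribute at most a constant times

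$$
\sum_{\mathbf j}\min(B_{\mathbf j},V_{\mathbf j}). \tag{A.4}
$$

*Summation for $k\ge2$.* Put $t=|\mathbf j|-k\log_2d_k$ and $w=\max_lj_l-|\mathbf j|/k\ge0$. Since $d_k^{k-1}/(nm^k)=\rho_k^2$,

$$
B_{\mathbf j}=\rho_k2^{-\beta t},\qquad V_{\mathbf j}=\rho_k2^{t(k-1)/(2k)-w/2}.
$$

For $t\le0$ we have $V_{\mathbf j}\le\rho_k2^{-|t|/4-w/2}$. For $t>0$ and $\vartheta=\beta/(2\beta+1)$,

$$
\min(B_{\mathbf j},V_{\mathbf j})\le B_{\mathbf j}^{1-\vartheta}V_{\mathbf j}^{\vartheta}\le\rho_k2^{-\beta t/2-\vartheta w/2}.
$$

The variable $t$ ranges over a translate of $\mathbb Z$, and $kw$ is a non-negative integer. At most $(1+kw)^k$ indices $\mathbf j$ correspond to a given pair $(t,w)$. Thus (A.4) is $O(\rho_k)$.

*The case $k=1$.* Here $I_1=\{j_0,\dots,j^*\}$ with $2^{-\beta j^*}\asymp(nm)^{-1/2}$, so the omitted terms contribute $O(\rho_1)$. The retained terms telescope to $A_1[\widehat X^{(1)}_{j^*}-\Pi_{j^*}X]$, which has variance $O(1/m)$ by (3). Their average over the curves also contributes $O(\rho_1)$.

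*Choice of $\tau$.* For $1\le k\le r$,

$$
\tau^{-k}\sum_{S}(-1)^{k-|S|}f\Big(y+\tau\sum_{l\in S}v_l\Big)=\int_{[0,1]^k}f^{(k)}\Big(y+\tau\sum_lt_lv_l\Big)[v_1,\dots,v_k]\,\mathrm dt .
$$

If $\tau\sum_l\|v_l\|\le1$, this differs from $f^{(k)}(y)[v_1,\dots,v_k]$ by at most $(\tau\sum_l\|v_l\|)^{s-r}\prod_l\|v_l\|$. The bound does not depend on $f\in\mathcal F_s$, and (5) has finitely many terms. So $\tau$ can be chosen as a function of the norms $\|U_j^{(l)}\|$ to make the total difference at most $\psi^s$. □

### A.2. Proof of Theorem 2

The upper bound follows from Theorem 1, since $\mathrm E|P_nf-Pf|\le n^{-1/2}$ and $\rho_1\le n^{-1/2}$.

The bound $R_s\gtrsim n^{-1/2}$ holds even for completely observed curves. Indeed, if $P$ is supported on two fixed curves on which $f$ differs, estimating $Pf$ amounts to estimating a Bernoulli parameter. It remains to prove the lower bounds $\psi^s$ and $\rho_k$. In all lower bounds below, the errors are $N(0,\sigma^2)$ and independent of the design.

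#### A.2.1. Auxiliary results

Fix a smooth non-zero function $\varphi\colon\mathbb R\to[0,1]$ supported in $(0,1)$. For an integer $N\ge1$ and $\xi\in[-1,1]^N$ put

$$
\varphi_j(t)=\varphi(Nt-j+1),\qquad x_\xi=a\sum_{j=1}^N\xi_j\varphi_j,\qquad a=c_0N^{-\beta}.
$$

The constant $c_0\le1/2$ is so small that always $x_\xi\in H(L/2)$. Set

$$
b=a\|\varphi\|\asymp N^{-\beta},\qquad \gamma=\frac{C_Tma^2}{\sigma^2N}\asymp mN^{-2\beta-1}.
$$

Then $b\le1/2$ and $\|x_\xi\|=b|\xi|/\sqrt N$, where $|\cdot|$ is the Euclidean norm.

For $\xi\in\{\pm1\}^N$, let $Q_\xi$ be the law of the $m$ observations of $x_\xi$. Let $Q$ be the average of $Q_\xi$ over uniform $\xi$, and let $\bar\xi_j$ be the posterior mean of $\xi_j$ under this prior. For a signed measure $\nu$ on $\{\pm1\}^N$ put $\widehat\nu(S)=\int\prod_{j\in S}\xi_j\,\mathrm d\nu$ and

$$
W_\gamma(\nu)=\sum_{S\subset\{1,\dots,N\}}\gamma^{|S|}\widehat\nu(S)^2=\iint\prod_{j=1}^N(1+\gamma\xi_j\xi_j')\,\mathrm d\nu(\xi)\,\mathrm d\nu(\xi').
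$$

**Lemma 1.** *We have $\mathrm E_Q\bar\xi_j^2\le\gamma$. Moreover, $q_\nu=\int(\mathrm dQ_\xi/\mathrm dQ)\,\mathrm d\nu(\xi)$ satisfies $\mathrm E_Qq_\nu^2\le W_\gamma(\nu)$.*

**Proof.** Let $m_j$ be the number of design points in the cell $((j-1)/N,j/N)$. With sums over the observations, put

$$
\zeta_j=\frac a{\sigma^2}\sum X^*\varphi_j(T),\qquad \lambda_j=\frac{a^2}{\sigma^2}\sum\varphi_j(T)^2\le\frac{a^2m_j}{\sigma^2}.
$$

The likelihood of $\xi$ is proportional to $\exp(\sum_j\xi_j\zeta_j)$. Hence $\mathrm dQ_\xi/\mathrm dQ=\prod_j(1+\xi_j\bar\xi_j)$, where

$$
\bar\xi_j=\tanh\zeta_j=\tanh(\lambda_j\xi_j+\lambda_j^{1/2}Z_j). \tag{A.5}
$$

Here the $Z_j$ are independent standard normal variables given $\xi$ and the design.

Condition on the design. Under $Q$ the $\bar\xi_j$ are then independent and symmetric, and

$$
\mathrm E\bar\xi_j^2=\mathrm E\xi_j\bar\xi_j=\mathrm E\tanh(\lambda_j+\lambda_j^{1/2}Z_j)\le\lambda_j ,
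$$

because $\tanh$ is odd and 1-Lipschitz. Since $q_\nu=\sum_S\widehat\nu(S)\prod_{j\in S}\bar\xi_j$, its conditional second moment is at most $\sum_S\widehat\nu(S)^2\prod_{j\in S}\lambda_j$. The multinomial counts satisfy $\mathrm E\prod_{j\in S}m_j\le(C_Tm/N)^{|S|}$, which gives both claims. □

**Lemma 2.** *Let $\pi_+,\pi_-$ be probability measures on $\{\pm1\}^N$ such that $\nu=\pi_+-\pi_-$ satisfies $W_\gamma(\nu)\le1/n$. Then $R_s\ge|\int f(x_\xi)\,\mathrm d\nu(\xi)|/8$ for every $f\in\mathcal F_s$.*

**Proof.** Let $P_\pm$ be the law of $x_\xi$ when $\xi$ is drawn from the equal mixture of $\pi_\pm$ and the uniform distribution. The observations of one curve have $Q$-densities $(1+q_{\pi_\pm})/2\ge1/2$. By Lemma 1, their $\chi^2$-divergence is at most $1/(2n)$. For $n$ curves it is at most $e^{1/2}-1<1$, so the total variation distance is at most $1/2$. By Le Cam's two-point inequality, the risk is at least $|P_+f-P_-f|/4$. □

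**Lemma 3.** *Let $0<h\le1$, and let $z_1,\dots,z_M\in L^2$ have pairwise distances at least $3h$. If $g_1,\dots,g_M\in\mathcal F_s$ vanish outside the unit ball, then $y\mapsto(h^s/2)\sum_lg_l\{(y-z_l)/h\}$ belongs to $\mathcal F_s$.*

**Proof.** Passing from $g_l$ to $h^sg_l\{(\cdot-z_l)/h\}$ multiplies the $k$th derivative by $h^{s-k}\le1$. It preserves the Hölder constant of the $r$th derivative. Any point lies in the support of at most one summand, so any two points involve at most two. □

We also need a packing bound. Draw $2M$ independent uniform points from $\{\pm1\}^N$, where $M=\lfloor e^{N/32}\rfloor$. By Hoeffding's inequality, a given pair differs in fewer than $N/4$ coordinates with probability at most $e^{-N/8}$. Consequently,

$$
\mathsf P(\text{the corresponding }2M\text{ curves are pairwise at distance}\ge b)\ge1-2e^{-N/16}. \tag{A.6}
$$

Below, $\chi\colon\mathbb R\to[0,1]$ is a smooth function equal to one on $(-\infty,1/4]$ and to zero on $[1,\infty)$.

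#### A.2.2. The term $\psi^s$

Take $N=\lceil Am^{1/(2\beta+1)}\rceil$ with a large constant $A$. Then $\gamma\le1/100$ and $b\asymp\psi$, and (A4) gives $N\ge A\ln n$.

Let $\pi_+$ and $\pi_-$ be the empirical measures of the first and the last $M$ points in (A.6), and let $\nu=\pi_+-\pi_-$. Then $\widehat\nu(\emptyset)=0$, and $\mathrm E\widehat\nu(S)^2=2/M$ for $S\ne\emptyset$. For $A$ large,

$$
\mathrm EW_\gamma(\nu)\le2(1+\gamma)^N/M\le4e^{-N/50}\le1/(2n).
$$

By Markov's inequality and (A.6), some realization is $b$-separated and has $W_\gamma(\nu)\le1/n$.

Apply Lemma 3 with $h=b/3$, with the first $M$ curves as centres, and with each $g_l$ equal to a small constant multiple of $\chi(\|\cdot\|^2)$. The resulting $f\in\mathcal F_s$ equals $cb^s$ on the first $M$ curves, for a constant $c>0$, and vanishes on the others. Lemma 2 gives $R_s\gtrsim\psi^s$.

#### A.2.3. The terms $\rho_k$

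Fix $2\le k<s$. Take $d=\lceil Ad_k\rceil$ with a large constant $A$, and $N=kd$. Split $\xi$ into blocks $\xi^1,\dots,\xi^k\in\{\pm1\}^d$.

Let $G$ be a $k$-linear form on $\mathbb R^d$ with independent standard normal coefficients, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Under $\pi_+$, let the first $k-1$ blocks be independent and uniform, and set

$$
\xi^k_j=\operatorname{sign}G(\xi^1,\dots,\xi^{k-1},\mathbf e_j),\qquad j\le d .
$$

Define $\pi_-$ with the opposite signs in the last block, and put $\nu=\pi_+-\pi_-$ and $\gamma_0=d^{-1/k}/16$. We show that each of the following holds with probability at least $3/4$:

$$
\|G\|\lesssim d^{1/2},\qquad \int G\,\mathrm d\pi_+\gtrsim d^{(k+1)/2},\qquad W_{\gamma_0}(\pi_+)\le36k . \tag{A.7}
$$

*First bound.* The unit sphere of $\mathbb R^d$ has a $1/(2k)$-net of size at most $(1+4k)^d$. The operator norm $\|G\|$ is at most twice the maximum of $|G|$ over $k$-tuples from this net. Each of these values of $G$ is standard normal, so $\mathrm E\|G\|\lesssim d^{1/2}$. Apply Markov's inequality.

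*Second bound.* The integral is the sum over $j\le d$ of the averages of $|G(\xi^1,\dots,\xi^{k-1},\mathbf e_j)|$ over the blocks. These $d$ averages are independent. Each has mean $(2/\pi)^{1/2}d^{(k-1)/2}$ and variance at most $d^{k-1}$. Chebyshev's inequality gives the claim for $d\ge26$.

*Third bound.* In the double integral defining $W_{\gamma_0}(\pi_+)$, put $\varrho_l=\langle\xi^l,\xi'^l\rangle/d$ for $l<k$. Fix the first $k-1$ blocks of $\xi$ and $\xi'$. With respect to $G$, the products $\xi_j^k\xi_j'^k$ are then independent. By Sheppard's formula they have mean $(2/\pi)\arcsin(\prod_l\varrho_l)$, whose absolute value is at most $\prod_l|\varrho_l|$.

The remaining factor $\prod_{l<k}\prod_j(1+\gamma_0\xi^l_j\xi'^l_j)$ is a probability density. Under it, the products $\xi^l_j\xi'^l_j$ are independent signs with mean $\gamma_0$. Writing $\widetilde{\mathrm E}$ for the corresponding expectation,

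$$
\mathrm EW_{\gamma_0}(\pi_+)\le\widetilde{\mathrm E}\exp\Big(\gamma_0d\prod_{l<k}|\varrho_l|\Big)\le(k-1)\,\widetilde{\mathrm E}\exp(\gamma_0d|\varrho_1|^{k-1}).
$$

Put $w=\varrho_1-\gamma_0$. We claim that

$$
\gamma_0d|\varrho_1|^{k-1}\le1+dw^2/4 .
$$

For $k=2$, the left side is at most $d\gamma_0^2+\gamma_0d|w|\le2d\gamma_0^2+dw^2/4$, and $d\gamma_0^2=1/256$. For $k\ge3$ and $|\varrho_1|\le2\gamma_0$, it is at most $2^{k-1}d\gamma_0^k\le1$. For $k\ge3$ and $|\varrho_1|>2\gamma_0$, we have $|\varrho_1|\le2|w|$, and it is at most $4\gamma_0dw^2\le dw^2/4$. This proves the claim.

By Hoeffding's inequality, $|w|>t$ has probability at most $2e^{-dt^2/2}$, whence $\widetilde{\mathrm E}e^{dw^2/4}\le3$. Thus $\mathrm EW_{\gamma_0}(\pi_+)\le9k$, and Markov's inequality gives the third bound.

*Conclusion.* Fix a form $G$ satisfying all of (A.7), with none of the signs above equal to zero. Changing the sign of any one block exchanges $\pi_+$ and $\pi_-$. Hence $\widehat\nu(S)=0$ unless $S$ meets every block, and always $|\widehat\nu(S)|\le2|\widehat\pi_+(S)|$. By the definition of $d_k$,

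$$
(\gamma/\gamma_0)^k\lesssim m^kd^{\,1-(2\beta+1)k}\le A^{1-(2\beta+1)k}/n ,
$$

with a constant independent of $A$. For $A$ large it follows that $\gamma\le\gamma_0$ and

$$
W_\gamma(\nu)\le4(\gamma/\gamma_0)^kW_{\gamma_0}(\pi_+)\le1/n .
$$

Let $\theta^l(y)\in\mathbb R^d$ collect the coefficients of $y$ with respect to the orthonormal functions $\varphi_j/\|\varphi_j\|$ of block $l$. For a small constant $c$, the functional

$$
f(y)=c\,\chi(\|y\|^2)\,G\{\theta^1(y),\dots,\theta^k(y)\}/\|G\|
$$

belongs to $\mathcal F_s$. Since $\theta^l(x_\xi)=b\xi^l/\sqrt N$ and $\|x_\xi\|\le1/2$, (A.7) yields

$$
\int f(x_\xi)\,\mathrm d\nu(\xi)=\frac{2cb^k}{N^{k/2}\|G\|}\int G\,\mathrm d\pi_+\gtrsim b^k\asymp\rho_k .
$$

Lemma 2 completes the proof. □

### A.3. Proof of Theorem 3

#### A.3.1. Upper bounds

Smooth each curve by $\widehat X_j$, computed from all its observations. By (2) and (3), $\mathrm E\|\widehat X_j-X\|^2\lesssim2^j/m+2^{-2\beta j}$. For $s\le1$, the choice $j=j_0$ gives the risk $O(n^{-1/2}+\psi^s)$. Together with Theorem 2, this proves (i).

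For $s>1$ we have

$$
|f(\widehat X_j)-f(X)-f'(X)[\widehat X_j-X]|\le\|\widehat X_j-X\|^q .
$$

Given $X$, the linear term has mean $O(2^{-\beta j})$ and variance $O(1/m)$. The risk is therefore at most a constant times $n^{-1/2}+2^{-\beta j}+(2^j/m)^{q/2}$. Take $2^j\asymp m^{q/(2\beta+q)}$.

#### A.3.2. Lower bound in part (ii)

We know that $R_s^+\ge R_s\gtrsim n^{-1/2}+\psi^s$. For a large constant $A$, this proves the claim when $m<(\ln n)^A$ or $m>n^A$. Assume therefore that $(\ln n)^A\le m\le n^A$.

*The distributions.* By (A.6) with $\lceil32\ln n\rceil$ cells, there are curves $z_1,\dots,z_n\in H(L/2)$ at pairwise distances at least $3h$, where $h\asymp(\ln n)^{-\beta}$.

Now take $N=\lceil m^{q/(2\beta+q)}\rceil\le m$, and let $a$, $b$ and $x_\xi$ refer to this $N$. For $A$ and $n$ large, $\theta=b/h\le1/2$. Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $\{\pm1\}^N$, and put

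$$
P=\frac1n\sum_{l=1}^n\delta_{z_l+x_{\xi_l}} .
$$

This distribution satisfies (A1). Each sampled curve has a uniformly distributed label $l$.

*Two functionals.* Write $u_l=u_l(y)=(y-z_l)/h$ and define

$$
f_0(y)=1-\sum_l\chi(\|u_l\|^2)(1-\|u_l\|^q),\qquad f_1(y)=\sum_l\chi(\|u_l\|^2)\langle u_l,x_{\xi_l}/b\rangle .
$$

The map $u\mapsto\|u\|^q$ is smooth if $q=2$, and has an $(s-1)$-Hölder gradient if $q=s<2$. By Lemma 3, $ch^sf_0$ and $ch^sf_1$ belong to $\mathcal F_s$ for a small constant $c$. Moreover,

$$
Pf_0=\theta^q,\qquad Pf_1=\theta,\qquad f_0\ge g^q,\quad\text{where }g=\sum_l\|u_l\|\,\mathbf 1(\|u_l\|\le1).
$$

Let $\widehat P$ be a proper reconstruction, and write its maximal risk as $ch^sR$. Apply the risk bound for each value of $(\xi_l)$ and then average. This gives

$$
\mathrm E\widehat Pf_1\ge\theta-R,\qquad \mathrm E\widehat Pg\le(\mathrm E\widehat Pf_0)^{1/q}\le\theta+R^{1/q}. \tag{A.8}
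$$

The second relation uses Jensen's inequality, and relies on $\widehat P$ being a probability measure.

*The posterior means.* Let $\mathcal G$ be generated by the data, the labels and the randomization used by $\widehat P$. Put $\bar\xi_l=\mathrm E(\xi_l\mid\mathcal G)$. After $z_l$ is subtracted, (A.5) applies to the pooled observations with label $l$. Let $m_{l,j}$ be the number of these in cell $j$. Since $|\tanh t|\le\min(1,|t|)$,

$$
|\bar\xi_{l,j}|\le\lambda_{l,j}^{1/2}(1+|Z_{l,j}|),\qquad \lambda_{l,j}\le a^2m_{l,j}/\sigma^2 .
$$

As $m\le n^A$, we can fix $K$ with $n^{-K}\le\theta/4$. By Chernoff's inequality and a union bound over $O(n^{A+1})$ events, the following hold simultaneously with probability at least $1-n^{-K}$:

- each label occurs $O(\ln n)$ times;
- each curve has $O(mN^{-1}\ln n)$ design points in each cell;
- all $|Z_{l,j}|$ are $O\{(\ln n)^{1/2}\}$.

On this event $\max_{l,j}|\bar\xi_{l,j}|\le\eta$, for a deterministic number

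$$
\eta\asymp(mN^{-2\beta-1})^{1/2}(\ln n)^{3/2}\asymp m^{-\beta(q-1)/(2\beta+q)}(\ln n)^{3/2}.
$$

Since $q>1$, we have $\eta\le1/4$ once $A$ and then $n$ are large.

*Conclusion.* The measure $\widehat P$ is $\mathcal G$-measurable, and $f_1$ is linear in $(\xi_l)$. Conditioning $\widehat Pf_1$ on $\mathcal G$ therefore replaces $x_{\xi_l}$ by $x_{\bar\xi_l}$. We have $\|x_{\bar\xi_l}\|/b\le\max_j|\bar\xi_{l,j}|\le1$ and $g\le1$. Hence

$$
\mathrm E\widehat Pf_1\le\eta\,\mathrm E\widehat Pg+n^{-K}.
$$

With (A.8) this gives $\theta/2\le R+\eta R^{1/q}$, so that

$$
R\ge\min\Big\{\frac\theta4,\Big(\frac\theta{4\eta}\Big)^q\Big\}\gtrsim\frac{\min\{N^{-\beta},(N/m)^{q/2}\}}{(\ln n)^3}\asymp\frac{m^{-q\beta/(2\beta+q)}}{(\ln n)^3}.
$$

Multiplying by $ch^s\asymp(\ln n)^{-\beta s}$ finishes the proof. □

### A.4. Proof of Theorem 4

Put $K(y)=\exp(-\|y\|^2/2)$ and $\Phi(y)=K(y)\,(y^{\otimes l}/\sqrt{l!})_{l\ge0}$. This is a smooth map from $L^2$ into the Hilbert sum of the tensor powers of $L^2$, and $\langle\Phi(x),\Phi(y)\rangle=K(x-y)$.

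For each $v$, the map $\Phi(y)\mapsto\Phi(y+v)$ extends to a linear isometry of the closed span of $\Phi(L^2)$. Hence $\|\Phi^{(k)}(v)\|=\|\Phi^{(k)}(0)\|$, and every derivative of $\Phi$ is bounded. As in [16], for any reconstruction,

$$
\sup_x|hD(x;\widehat P)-hD(x;P)|\le\|\widehat P\Phi-P\Phi\|,\qquad \mathrm E\|P_n\Phi-P\Phi\|\le n^{-1/2}.
$$

In both parts, the lower bound $n^{-1/2}$ follows from the Bernoulli argument in Appendix A.2.

#### A.4.1. Proof of part (i)

Take $s=1+1/\epsilon$, so that $\psi^s\le(nm)^{-\beta/(2\beta+1)}$. Use the construction of Section 3.1, with $V_{\mathbf j}$ in (4) replaced by

$$
V'_{\mathbf j}=\{2^{|\mathbf j|}/(nm^k)\}^{1/2}.
$$

The decomposition (A.3) and the choice of $\tau$ remain valid for the Hilbert-valued map $\Phi$, up to constants. By (A.2),

$$
\mathrm E\|Z_{\mathbf j}\|^2\lesssim\mathrm E\prod_{l=1}^k\mathrm E_0\|U^{(l)}_{j_l}\|^2\lesssim n(V'_{\mathbf j})^2 .
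$$

At most $(t+1)^{k-1}$ indices have $|\mathbf j|=t$. The terms of order $k$ thus contribute at most a constant times

$$
\sum_{\mathbf j}\min(B_{\mathbf j},V'_{\mathbf j})\lesssim(nm^k)^{-\beta/(2\beta+1)}\{\ln(nm)\}^{k-1}\lesssim(nm)^{-\beta/(2\beta+1)},
$$

where we used $\ln(nm)\lesssim\ln m$. This proves the upper bound.

For the lower bound take $P=\delta_y$ with $y\in H(L)$. The data then form a Gaussian regression sample of size $nm$. For distinct $y,y'\in H(L)$, put $t=\|y-y'\|\le2L$ and $x=y+(y-y')/t$. Then

$$
hD(x;\delta_y)-hD(x;\delta_{y'})=e^{-1/2}-e^{-(1+t)^2/2}\gtrsim t .
$$

A minimum distance estimator based on $\widehat D$ therefore estimates $y$ with $L^2$ risk $O\{\mathcal R(\widehat D)\}$. By Stone [15], the minimax $L^2$ risk over a $\beta$-Hölder ball from $nm$ such observations is at least of order $(nm)^{-\beta/(2\beta+1)}$.

#### A.4.2. Proof of part (ii)

For the upper bound, repeat Appendix A.3.1 with $\Phi$ in place of $f$ and $q=2$. The centred linear term now has second moment $O(2^j/m)=O(1)$, so its average contributes $O(n^{-1/2})$.

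For the lower bound take $N=\lceil m^{1/(\beta+1)}\rceil$ and $P=\delta_{x_\xi}$, with $\xi$ uniform on $\{\pm1\}^N$. Then $b\to0$ and $\gamma\to0$. Let $R$ be the maximal risk of $hD(\cdot;\widetilde P_n)$. Let $Y=\widetilde X_I$, where $I$ is an independent uniform index. For every $x$ that depends only on $\xi$,

$$
|\mathrm EK(x-Y)-\mathrm EK(x-x_\xi)|\le R . \tag{A.9}
$$

Taking $x=0$ shows that $v=\mathrm E\min(\|Y\|^2,1)\lesssim R+b^2$.

Next put $u=x_\xi/b$, a unit vector. Uniformly in $y$,

$$
K(u-y)-K(u+y)=2e^{-1/2}K(y)\sinh\langle u,y\rangle=2e^{-1/2}\langle u,y\rangle\mathbf 1(\|y\|\le1)+O\{\min(\|y\|^2,1)\}.
$$

Using (A.9) with $x=\pm u$, we obtain

$$
b\lesssim R+b^2+v+\big|\mathrm E\langle u,Y\rangle\mathbf 1(\|Y\|\le1)\big| .
$$

The curve $Y$ is determined by $I$ and the observations of curve $I$. Given these, the conditional mean of $u$ has expected squared norm at most $\gamma$, by Lemma 1. The last term is thus at most $(\gamma v)^{1/2}$, by the Cauchy–Schwarz inequality.

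For large $n$ the terms $b^2$ and $\gamma^{1/2}b$ can be absorbed into the left side, which leaves $b\lesssim R+(\gamma R)^{1/2}$. Hence

$$
R\gtrsim\min(b,b^2/\gamma)\asymp\min(N^{-\beta},N/m)\asymp m^{-\beta/(\beta+1)} .\qquad\square
$$
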